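# Tight Iteration Bounds for Two-Block Scaling of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaling algorithm of Linial, Samorodnitsky and Wigderson (LSW) splits the columns of an $n\times n$ matrix into two blocks, multiplies the block with the smaller sums by a common factor, and normalizes the rows. Fürer showed that it needs $\Omega(n)$ iterations on a bidiagonal matrix, and suggested a lower bound of $\Omega(n^3)$. We prove this bound and determine the worst case, in exact arithmetic, for all large $n$ and all errors $\epsilon$ below a constant. Call a step non-crossing if no column sum of the lower block overtakes one of the upper block. We construct a positive matrix on which every sequence of non-crossing steps needs $\Omega(n^3\log(1/\epsilon))$ steps. Thus the variant of Dadush and Ramachandran is optimal in this class. With the shorter steps of the original algorithm, the worst case is $\Theta(n^4\log(1/\epsilon))$. For frames, the $O(n^3\log(n/\epsilon))$ bound for the Dadush–Ramachandran iteration (without its rounding step) is shown to be tight for $\epsilon\le 1/n$. Finally, on a matrix with doubly exponential entries, arbitrary two-block steps that keep the column sums in $[1/2,3/2]$ need $\Omega(n^2)$ iterations.

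## 1 Introduction

To scale a nonnegative $n\times n$ matrix $A$ with error $\epsilon$ is to find positive diagonal matrices $X$ and $Y$ such that $XAY$ has row sums 1 and column sums within $\epsilon$ of 1. This is possible for every $\epsilon>0$ exactly when the permanent of $A$ is positive. If it is possible for $\epsilon=0$, then $A$ is called *strictly scalable*.

The number of iterations of Sinkhorn's algorithm [13] depends on the entries of $A$. Linial, Samorodnitsky and Wigderson [10] removed this dependence. Their algorithm sorts the column sums, cuts the list at its largest gap, and multiplies all columns below the gap by one factor. They proved that $O(n^5\log(n/\epsilon))$ iterations suffice. Dadush and Ramachandran [5] reached $O(n^3\log(n/\epsilon))$ iterations by taking longer steps. They obtained the same bound for the scaling of frames, and with it a deterministic strongly polynomial algorithm for Forster transforms.

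Much less is known about lower bounds. A polylogarithmic number of iterations for $\epsilon$ about $1/n$ would have put bipartite matching in NC, a result since obtained by other means [3]. Fürer [7] ruled this out for the LSW algorithm with a bidiagonal matrix that requires $\Omega(n)$ iterations. This was his reason for proposing a Newton method, which converges quadratically. He added that an $\Omega(n^3)$ bound seemed provable. We know of no improvement on his linear bound. The recent lower bounds of He [8] concern Sinkhorn's algorithm and methods that change each entry by a bounded factor per step. The factors of the LSW algorithm are unbounded.

We prove Fürer's cubic bound on his own matrix, and then find the exact order of the worst case. The cubic bounds do not depend on which gap is chosen or on how the factor is computed. They only assume that the steps are *non-crossing*, meaning that the two blocks of column sums do not pass each other. The rules in the following table are defined in Section 2. The new bounds hold in exact arithmetic, for large $n$ and for $\epsilon$ below a constant.

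| Steps | Earlier bounds | Worst case |
|---|---|---|
| Entrywise rule [10] | $\Omega(n)$, $O(n^5\log(n/\epsilon))$ | $\Theta(n^4\log(1/\epsilon))$ |
| Mass rule [5] | $O(n^3\log(n/\epsilon))$ | $\Theta(n^3\log(1/\epsilon))$ |
| Best non-crossing sequence | $O(n^3\log(n/\epsilon))$ | $\Theta(n^3\log(1/\epsilon))$ |
| Mass rule for frames, no rounding, $\epsilon\le 1/n$ | $O(n^3\log(n/\epsilon))$ | $\Theta(n^3\log(n/\epsilon))$ |

Some restriction on the steps is necessary, because $n-1$ unrestricted steps can scale any strictly scalable matrix. Section 5 treats the much weaker restriction that the error stays at most $1/2$. For strictly scalable matrices with initial error at most $1/4$ and entries of arbitrary size, the best sequence then has length $\Theta(n^2)$ in the worst case. All these results concern two-block methods. They do not limit second-order methods such as [1, 4].

The closest earlier work comes from another area. On Fürer's matrix, the gaps between column sums turn out to move like the masses in the analysis of maximum overhang by Paterson, Peres, Thorup, Winkler and Zwick [11]. These authors show that spreading a unit mass to distance $m$ takes $\Omega(m^3)$ local moves. Related bounds for controlled diffusion and asynchronous averaging appear in [6, 2]. We borrow from [11] the idea of comparing a linear and a quadratic potential by the Cauchy–Schwarz inequality. We truncate the quadratic potential so that the argument can be restarted at any time, which yields the factor $\log(1/\epsilon)$. We also need it for short steps, and for dense matrices and frames, where one step changes every sum.

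## 2 The LSW Algorithm and Its Variants

All matrices have positive permanent, and their rows are normalized before the first step. Let $c_j$ be the sum of column $j$, and let $e_j=c_j-1$. Then $\sum_j e_j=0$. The *error* is $\|e\|_\infty$. Logarithms are to base 2.

A *two-block step* multiplies the columns in a nonempty proper subset $T$ by some $t\ge1$ and normalizes the rows again. Primes denote values after the step. As $t$ grows, the entries in the columns of $T$ do not decrease, and the other entries do not increase. The *mass* and the *gap* of the step are

$$h=\sum_{j\in T}(e_j'-e_j)=\sum_{j\notin T}(e_j-e'_j),\qquad G=\min_{j\notin T}e_j-\max_{j\in T}e_j .$$

Let $G'$ be the same difference after the step. The step is *non-crossing* if $G>0$ and $G'\ge0$. In that case

$$e_j\le e_j'\le e_k'\le e_k\qquad(j\in T,\ k\notin T). \tag{2.1}$$

So the column sums never leave their initial range, even in the course of a step.

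> 1. If $\|e\|_\infty\le\epsilon$, stop.
> 2. Sort the column sums and find a largest gap $G$ between neighbors. Let $T$ be the set of columns below it.
> 3. Choose $t$, do the two-block step, and go to 1.
>
> Figure 1: The largest gap algorithm

We consider two ways to choose $t$ in Figure 1.

- The *entrywise rule*, following [10], makes the largest change of a matrix entry equal to $G/(8n)$. Any constant that is at least 2 could replace the 8 in our results.
- The *mass rule* of [5] takes any $t$ with $G/10\le h\le G/2$.

The next two lemmas are essentially from [10, 5]. We include proofs because we need slightly sharper conclusions.

LEMMA 2.1. *Both rules can always be satisfied, and both give non-crossing steps.*

*Proof.* Let $k=|T|$. The average column sum in $T$ is at most $1-G(n-k)/n$, so this number is nonnegative. Let $k'$ be the number of rows with a positive entry in $T$. As the permanent is positive, $k'\ge k$. The entries of these rows outside $T$ add up to

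$$k'-\sum_{j\in T}c_j\ \ge\ k'(n-k)\,G/n\ \ge\ G/2 .$$

In particular, one of these $k'(n-k)$ entries is at least $G/n$. All of them tend to 0 as $t\to\infty$, so both rules can be met. Under either rule, no column sum changes by more than $G/2$. □

LEMMA 2.2. *Suppose all steps in Figure 1 are non-crossing and have $h\ge\kappa G$. Then each step decreases $\|e\|_2^2$ by at least $\kappa G^2$. At most $4\kappa^{-1}n^3\min(1,2/\rho)$ steps start with an error in $(\rho/2,\rho]$. For $\epsilon\le 1/2$, the algorithm stops after $O(\kappa^{-1}n^3\log(1/\epsilon))$ steps.*

*Proof.* We have

$$\|e\|_2^2-\|e'\|_2^2=\sum_j(e_j-e_j')(e_j+e_j')\ \ge\ h(G+G')\ \ge\ \kappa G^2 .$$

If the error is in $(\rho/2,\rho]$, then $G\ge\rho/(2n)$. Also $\|e\|_2^2\le\min(n\rho^2,2n\rho)$, since $\|e\|_1\le 2n$. This gives the second claim. The third follows by summing over the powers of two $\rho>\epsilon$. □

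We can take $\kappa=1/10$ for the mass rule and $\kappa=1/(8n)$ for the entrywise rule.

**Example.** Up to the order of the rows and a common factor, Fürer's matrix is the 0–1 matrix $A_n$ with ones on the diagonal and directly above it. After the rows are normalized,

$$e=(-\tfrac12,0,\dots,0,\tfrac12).$$

As long as $e$ is nondecreasing, a non-crossing step has $T=\{1,\dots,i\}$ for some $i$. It changes only row $i$, where it moves mass $h$ from column $i+1$ to column $i$. Thus $h\le G/2$, and $e$ stays nondecreasing.

In [7], the factor is described as chosen to optimize the effect of the step. On $A_n$, the norm $\|e'\|_2$ is minimized by $h=G/2$. This value is attainable for $n\ge3$, because

$$G=2a_{i,i+1}-a_{i-1,i}-a_{i+1,i+2}<2a_{i,i+1},$$

where entries outside the matrix count as 0. So on $A_n$, this optimal choice is a special case of the mass rule.

## 3 The Lower Bounds

We first study the error vectors alone. Let $e\in\mathbb R^n$ be nondecreasing with sum 0. Its *profile* is

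$$x_l=-(e_1+\dots+e_l)\qquad(l=0,\dots,n).$$

This is the mass that still has to enter the first $l$ columns. The profile is concave and nonnegative, with $x_0=x_n=0$. Its *height* is $M=\max_l x_l=\|e\|_1/2$.

Fix $0<\theta<1$. A *$\theta$-move at $i$*, where $1\le i<n$, replaces $e$ by another nondecreasing vector $e'$ with sum 0 such that

- $e_j'\ge e_j$ for $j\le i$, and $e'_j\le e_j$ for $j>i$;
- the numbers $f_l=x_l-x_l'$ satisfy $f_l\le\theta^{|l-i|}f_i$ for all $l$.

The first condition implies $f_l\ge0$. The move has mass $h=f_i$ and gap $G=e_{i+1}-e_i$.

The next two lemmas have a parameter $\eta$. We may always take $\eta=1$. We may also take any $\eta\in(0,1/4]$ such that all the moves satisfy $h\le\eta G$.

LEMMA 3.1. *Let $N$ consecutive $\theta$-moves lead from a profile $x$ of height $M>0$ to a profile $x^*$. Then for every integer $m$ with $1\le m\le n/4$,*

$$\sum_{l=2m}^{n-2m}(x_l-x_l^*)\ \le\ \frac{4M}{(1-\theta)^2}\left(1+\sqrt{\frac{\eta N}{m}}\right). \tag{3.1}$$

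*Proof.* Put $a=M/m$. Profiles only decrease. Since $e$ is sorted, we have $-je_j\le x_j$ and $(n-j+1)e_j\le x_{j-1}$. Hence at all times

$$|e_j|\le a\qquad(m\le j\le n-m+1). \tag{3.2}$$

Let $\psi(u)=u^2/2$ for $|u|\le a$, and $\psi(u)=a|u|-a^2/2$ otherwise. This function is convex, and we write $\dot\psi$ for its derivative. The potential $\Psi=\sum_j\psi(e_j)$ is nonnegative, and initially it is at most $a\|e\|_1=2M^2/m$.

For a move at $i$, convexity gives

$$\psi(e_j)-\psi(e_j')\ \ge\ \dot\psi(e'_j)(e_j-e_j'). \tag{3.3}$$

Since $e'$ is sorted, the right-hand sides add up to at least $h(\dot\psi(e'_{i+1})-\dot\psi(e'_i))\ge0$. Thus $\Psi$ never increases.

Call the move *inner* if $m\le i\le n-m$. Then (3.2) applies to $j=i$ and $j=i+1$. So the bound just obtained equals $hG'$, and (3.3) for $j=i$ has slack $(e_i'-e_i)^2/2$. As $e_i'-e_i=f_i-f_{i-1}\ge(1-\theta)h$, we get

$$\Psi-\Psi'\ \ge\ hG'+\tfrac12(1-\theta)^2h^2 .$$

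If $h\le\eta G$ with $\eta\le1/4$, then $G'\ge G-2h\ge h/(2\eta)$. For either choice of $\eta$, an inner move therefore lowers $\Psi$ by at least $(1-\theta)^2h^2/(2\eta)$. By the Cauchy–Schwarz inequality, the inner moves have total mass at most

$$\frac{2M}{1-\theta}\sqrt{\frac{\eta N}{m}} .$$

Each of them contributes at most $2h/(1-\theta)$ to the left side of (3.1).

The other moves occur at fewer than $2m$ positions. The moves at one position $i$ have total mass at most $M$, because each lowers $x_i$ by its mass. Each of these moves contributes at most $h\theta^m/(1-\theta)$ to (3.1). Since $m\theta^m\le1/(1-\theta)$, together they contribute at most $2M/(1-\theta)^2$. □

Lemma 3.1 assumes nothing about the shape of the initial profile beyond concavity. Therefore it can be applied repeatedly.

LEMMA 3.2. *There is a constant $\gamma>0$, depending only on $\theta$, such that for all sufficiently large $n$, any sequence of $\theta$-moves from height $M>0$ to height $M^*$ has length at least*

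$$\gamma\,\frac{n^3}{\eta}\,\log\frac{M}{4M^*} .$$

*Proof.* Take $m=\lceil n/6\rceil$. For large $n$, the sum in (3.1) has at least $n/4$ terms, all with $n/3\le l\le 2n/3$. By concavity, $x_l\ge M/3$ for these $l$. If $M^*\le M/4$, then the sum is at least $nM/48$, and (3.1) gives $N=\Omega(n^3/\eta)$.

Hence there is an integer $N_0=\Omega(n^3/\eta)$ such that any run of at most $N_0$ moves retains more than a quarter of the height it starts with. Cutting a sequence of $N$ moves into such runs gives $M^*\ge M\,4^{-N/N_0-1}$. □

We can now settle Fürer's example. Define

$$\Lambda(n,\epsilon)=\begin{cases}\epsilon^{-3}&\text{if }\epsilon\ge1/n,\\[2pt] n^3\log\dfrac{2}{n\epsilon}&\text{if }\epsilon\le1/n.\end{cases}$$

In the theorems, $n_0$ and $\epsilon_0$ are suitable positive absolute constants.

THEOREM 3.1. *Let $n\ge n_0$ and $0<\epsilon\le\epsilon_0$. Every sequence of non-crossing steps that scales $A_n$ with error $\epsilon$ has length $\Omega(\Lambda(n,\epsilon))$. The largest gap algorithm takes $\Theta(\Lambda(n,\epsilon))$ steps with the mass rule, and $\Theta(n\Lambda(n,\epsilon))$ steps with the entrywise rule.*

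*Proof.* By the Example, all steps are $\frac12$-moves. We take $\eta=1$ in general and $\eta=1/(8n)$ for the entrywise rule. Initially $x_l=1/2$ for $0<l<n$. At the end, $x_l^*\le l\epsilon$ and $M^*\le n\epsilon/2$.

Let $m=\lfloor\min(n/5,\,1/(12\epsilon))\rfloor$. Then $x_l-x_l^*\ge1/4$ for $2m\le l\le3m$, and Lemma 3.1 gives $N=\Omega(m^3/\eta)$. Lemma 3.2 gives $N\ge\gamma\eta^{-1}n^3\log(1/(4n\epsilon))$. Together these prove the lower bounds.

For the upper bounds, let the current error be $R\in(\rho/2,\rho]$. Suppose $e_n=R$; the case $e_1=-R$ is symmetric. As $G$ is the largest gap, $e_{n-k}\ge R-kG$ for $0\le k<n$. Since $e_1\le0$, it follows that

$$\tfrac12\ \ge\ M\ \ge\ \sum_{k\ge0}\max(R-kG,0)\ \ge\ \frac{R^2}{2G}.$$

Thus $G\ge\rho^2/4$, while $\|e\|_2^2\le\rho\|e\|_1\le\rho$. By Lemma 2.2, at most $\kappa^{-1}\min(16\rho^{-3},4n^3)$ steps start with an error in $(\rho/2,\rho]$. The sum over the powers of two $\rho>\epsilon$ is $O(\Lambda(n,\epsilon)/\kappa)$. □

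For $\epsilon=\Theta(1/n)$, the accuracy used to test for a perfect matching, this is the cubic bound suggested in [7].

The matrix $A_n$ is not strictly scalable, and it is easy for constant $\epsilon$. Our second construction has neither weakness. Call a positive matrix *steep* if

$$a_{rj}\,a_{r+1,j+1}\ \ge\ 2\,a_{r,j+1}\,a_{r+1,j}\qquad(1\le r,j<n).$$

Steepness is preserved by scaling, and by reversing the order of both the rows and the columns. It says that $a_{r+1,j}/a_{rj}$ at least doubles from each column to the next. This implies the following *doubling property*. If $J$ and $J'$ are nonempty sets of columns and all of $J$ precedes all of $J'$, then the ratio

$$\sum_{j\in J'}a_{rj}\Big/\sum_{j\in J}a_{rj}$$

at least doubles from each row to the next. We write $F_r(l)=a_{r1}+\dots+a_{rl}$.

LEMMA 3.3. *Let $A$ be steep, with row sums 1 and with $1/2\le c_1\le\dots\le c_n\le3/2$. Then every non-crossing step is a $\theta$-move for $\theta=737/738$. Its mass is at most $28\cdot738$ times the largest change of an entry.*

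*Proof.* We have $T=\{1,\dots,i\}$ for some $i$. Perform the step continuously, with time parameter $s=\ln t$. By (2.1), the column sums stay in $[1/2,3/2]$. Let $\varphi_l$ be the derivative of $c_1+\dots+c_l$, so that $f_l=\int\varphi_l\,ds$. We show that at every moment

(a) $\varphi_{l-1}\le\theta\varphi_l$ for $1\le l\le i$;

(b) the derivative of $\ln c_j$ is nondecreasing in $j$ for $1\le j\le i$.

The proofs of (a) and (b) do not use the order of the column sums. Multiplying $T$ by $t$ has the same effect as dividing its complement by $t$. So the same two statements for the reversed matrix show that $\varphi_{l+1}\le\theta\varphi_l$ for $i\le l<n$, and that the derivative of $\ln c_j$ is also nondecreasing for $j>i$. Hence the order within each block is preserved. The order between the blocks is preserved because the step is non-crossing. Thus (a) and (b) prove the first claim.

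Put $g_r=1-F_r(i)$. For $j\le i$, the derivative of $a_{rj}$ is $a_{rj}g_r$. Therefore, for $j,l\le i$,

$$\frac{d}{ds}\ln c_j=\sum_r\frac{a_{rj}}{c_j}\,g_r,\qquad \varphi_l=\sum_rF_r(l)\,g_r .$$

Both $g_r$ and $a_{r,j+1}/a_{rj}$ increase with $r$. Under the weights $a_{rj}/c_j$, they therefore have nonnegative covariance, and this is (b). (This is the usual monotone likelihood ratio argument from total positivity [9].)

For (a), fix $l\le i$ and call row $r$ *good* if $a_{rl}\ge F_r(l-1)/8$. A good row has $a_{rl}\ge F_r(l)/9$. By the doubling property, every row after a good row is good, and the other rows contribute less than $\frac18+\frac1{16}+\dots=\frac14$ to $c_l$. So there is a first good row $p$, and

$$\frac14\ \le\ \sum_{r\ge p}F_r(l)\ \le\ \sum_{r\ge p}\frac{F_r(l)}{1-F_r(l)}\ \le\ \frac{2F_p(l)}{1-F_p(l)} .$$

Hence $F_p(i)\ge F_p(l)\ge1/9$ and $a_{pl}\ge1/81$. Another use of the doubling property gives

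$$\sum_{r<p}g_r\ \le\ \sum_{r<p}\frac{g_r}{F_r(i)}\ \le\ \frac{g_p}{F_p(i)}\ \le\ 729\,a_{pl}\,g_p . \tag{3.4}$$

Consequently

$$\varphi_{l-1}\ \le\ 729\,a_{pl}\,g_p+8\sum_{r\ge p}a_{rl}\,g_r\ \le\ 737\,(\varphi_l-\varphi_{l-1}),$$

which is (a).

For the second claim, take $l=i$. Then $p$ stays fixed during the step, because ratios within one row of $T$ do not change. Let $q=p+27$. The numbers $F_r(i)$ decrease with $r$, and $\sum_{r\ge p}F_r(i)\le9c_i<14$. So if $q\le n$, then $F_q(i)<1/2$, and

$$\sum_{r>q}F_r(i)g_r\ \le\ \sum_{r>q}\frac{F_r(i)}{g_r}\ \le\ \frac{F_q(i)}{g_q}\ \le\ 4F_q(i)g_q\ \le\ 36\,a_{qi}\,g_q .$$

Together with (3.4), this gives

$$\varphi_i\ \le\ 738\sum_{r=p}^{\min(q,n)}a_{ri}\,g_r .$$

The sum is the derivative of the sum of at most 28 fixed entries. Integrating over the step finishes the proof. □

We use the following known fact (see [12]). A nonnegative matrix can be scaled exactly to prescribed positive row and column sums if and only if some nonnegative matrix with the same zero pattern has these sums. In particular, a positive matrix can be scaled to any positive row and column sums with equal totals.

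THEOREM 3.2. *For every $n\ge n_0$, there is an $n\times n$ matrix of positive integers with $O(n^2)$ bits each such that the following holds for all $0<\epsilon\le1/64$.*

1. *Every sequence of non-crossing steps that reaches error $\epsilon$ has length $\Omega(n^3\log(1/\epsilon))$.*
2. *The largest gap algorithm with the entrywise rule takes $\Omega(n^4\log(1/\epsilon))$ steps.*

*Both bounds hold even if only the average error $\|e\|_1/n$ has to reach $\epsilon$. Over all matrices with positive permanent, the worst case is $\Theta(n^3\log(1/\epsilon))$ for the mass rule and $\Theta(n^4\log(1/\epsilon))$ for the entrywise rule.*

*Proof.* The matrix with entries $y_j2^{rj}$ is steep for every positive vector $y$. Choose $y$ such that, after the rows are normalized,

$$c_j=1+\frac{2j-n-1}{3n}.$$

These sums lie in $[2/3,4/3]$ and increase in steps of $2/(3n)$. The profile is $x_l=l(n-l)/(3n)$.

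The ratio $c_{j+1}/c_j\in[1,2]$ is a weighted average of the numbers $2^ry_{j+1}/y_j$. Hence $2^{-n}\le y_{j+1}/y_j\le1$. After multiplication by a common factor, we can therefore round the $y_j$ to integers of $O(n^2)$ bits with relative error at most $n^{-2}$. This changes each column sum by $O(n^{-2})$. For large $n$, the sums still increase and lie in $[1/2,3/2]$, and the height is $M\ge n/16$.

By (2.1) and induction, Lemma 3.3 applies to every step. At the end $M^*\le n\epsilon/2$, so

$$\log\frac{M}{4M^*}\ \ge\ \log\frac1{32\epsilon}\ \ge\ \frac16\log\frac1\epsilon .$$

Lemma 3.2 with $\eta=1$ proves the first bound. For the entrywise rule, Lemma 3.3 allows $\eta=28\cdot738/(8n)$, which proves the second. The matching upper bounds are in Lemma 2.2. □

REMARK 3.1. *The matrix does not depend on $\epsilon$, and it is strictly scalable. Fürer's Newton method therefore converges quadratically near its solution [7]. In contrast, the error after any $N$ non-crossing steps is at least $\frac1{32}\,2^{-O(N/n^3)}$.*

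## 4 Frames

A *frame* is a $d\times n$ matrix $U$ of rank $d$, with columns $u_1,\dots,u_n$. For a positive vector $z$ and $Z=\operatorname{diag}(z)$, the *leverage scores* are

$$\tau_j=z_j\,u_j^T(UZU^T)^{-1}u_j .$$

They add up to $d$. Put $e_j=\tau_j-d/n$. Computing a Forster transform means finding $z$ with $\|e\|_2\le\epsilon$.

A two-block step multiplies $z_j$ by $t$ for all $j\in T$. The scores in $T$ then do not decrease, and the others do not increase [5]. Mass, gap and non-crossing steps are defined as before, and (2.1) still holds. Dadush and Ramachandran [5] prove that the largest gap algorithm with the mass rule takes $O(n^3\log(n/\epsilon))$ steps. To control bit lengths, they also round and regularize $z$ after every step. We consider the iteration in exact arithmetic, without that operation.

Let $n=3d+1$. Let $U$ be the 0–1 matrix whose row $r$ has its ones in the columns $3r-2,\dots,3r+1$. Among the columns $2,\dots,n-1$, those of the form $3r+1$ are *shared* by two rows. We call the others *private*.

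By the Cauchy–Binet formula, $\tau_j$ is the probability that $j\in S$, where the $d$-set $S$ is drawn with weight $\det(U_S)^2\prod_{j\in S}z_j$. The bipartite graph of $U$ is a tree. So $\det(U_S)^2=1$ if $S$ consists of distinct columns $j_r\in\{3r-2,\dots,3r+1\}$ for $r=1,\dots,d$, and the determinant is 0 otherwise.

For $3r-2\le l\le3r$, let $\xi_l$ be the indicator of $j_r\le l$. Then $|S\cap\{1,\dots,l\}|=r-1+\xi_l$. The possible 0–1 sequences $\xi_1,\dots,\xi_{n-1}$ are exactly those with

$$\xi_{l-1}\le\xi_l\quad(l\text{ private}),\qquad \xi_{l-1}\ge\xi_l\quad(l\text{ shared}). \tag{4.1}$$

Their weights are proportional to $\prod_l(z_l/z_{l+1})^{\xi_l}$. Thus $\xi$ is a Markov chain. With $p_l=\Pr(\xi_l=1)\in(0,1)$, we have $\tau_1=p_1$ and

$$\tau_l=p_l-p_{l-1}\quad(l\text{ private}),\qquad\tau_l=1+p_l-p_{l-1}\quad(l\text{ shared}). \tag{4.2}$$

LEMMA 4.1. *If $1/4\le\tau_1\le\dots\le\tau_n\le1/2$, then every non-crossing step on $U$ is a $\frac34$-move.*

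*Proof.* Again $T=\{1,\dots,i\}$, and the scores stay in $[1/4,1/2]$ during the step. Reversing the rows and columns leaves $U$ unchanged. So it suffices to prove statements (a) and (b) from the proof of Lemma 3.3, with $\tau$ in place of $c$, and without using the order of the scores.

The step multiplies the weights by $t^{\xi_i}$. Hence $\varphi_l=\operatorname{Cov}(\xi_l,\xi_i)$, and $\varphi_i>0$. For $2\le l\le i$, the Markov property gives $\varphi_{l-1}=\alpha_l\varphi_l$, where

$$\alpha_l=\Pr(\xi_{l-1}=1\mid\xi_l=1)-\Pr(\xi_{l-1}=1\mid\xi_l=0).$$

By (4.1) and (4.2),

$$\alpha_l=\frac{p_{l-1}}{p_l}=1-\frac{\tau_l}{p_l}\quad(l\text{ private}),\qquad\alpha_l=\frac{1-p_{l-1}}{1-p_l}=1-\frac{1-\tau_l}{1-p_l}\quad(l\text{ shared}).$$

In both cases $0<\alpha_l\le3/4$. As $\varphi_0=0$, this proves (a).

Let $\lambda_l=(\varphi_l-\varphi_{l-1})/\tau_l$ be the derivative of $\ln\tau_l$. We have $\lambda_1=\varphi_1/p_1$. Statement (b) follows once we show

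$$\frac{\varphi_{l-1}}{p_{l-1}}\ \le\ \lambda_l\ \le\ \frac{\varphi_l}{p_l}\qquad(2\le l\le i). \tag{4.3}$$

For private $l$, the three numbers are equal. For shared $l$,

$$\lambda_l=\frac{1-\tau_l}{\tau_l}\cdot\frac{\varphi_l}{1-p_l}=\frac{1-\tau_l}{\tau_l}\cdot\frac{\varphi_{l-1}}{1-p_{l-1}} .$$

Here (4.2) and $\tau_l\le1/2$ give $p_l\le\tau_l\le1-\tau_l\le p_{l-1}$. Since $(1-u)/u$ is decreasing in $u$, (4.3) follows. □

THEOREM 4.1. *For every $n=3d+1\ge n_0$, there is a rational $d\times n$ frame with an exact Forster transform such that the following holds for all $0<\epsilon\le1/n$. Every sequence of non-crossing steps that leads from $z=(1,\dots,1)$ to $\|e\|_2\le\epsilon$ has length $\Omega(n^3\log(n/\epsilon))$.*

*Proof.* Let numbers $p_l\in(0,1)$ satisfy the inequalities (4.1) strictly. We first show that they arise from some $z$. They determine a distribution for each pair $(\xi_{l-1},\xi_l)$ that is positive exactly on its three allowed values. These distributions define a Markov chain. Any positive function on three points of $\{0,1\}^2$ is the exponential of an affine function. So the law of the chain is proportional to $\prod_lw_l^{\xi_l}$ on the allowed sequences, for some positive $w_l$. We take $z_l/z_{l+1}=w_l$.

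Now prescribe the profile $x_l=l(n-l)/(4n^2)$, that is, $e_j=(2j-n-1)/(4n^2)$. For large $n$, the prescribed scores lie in $(1/4,1/2)$. They correspond to

$$p_l=\frac{ld}{n}-(r-1)-x_l\qquad(3r-2\le l\le3r).$$

By (4.2), these numbers satisfy (4.1) strictly. They lie in $(0,1)$, because $p_l=(n-l)/(3n)-x_l>0$ for $l=3r-2$, and $p_l=1-r/n-x_l<1$ for $l=3r$. So some $z$ has these scores. The same argument with $x=0$ shows that an exact Forster transform exists.

Our frame has the columns $\sqrt{z_j}\,u_j$. We perturb the factors slightly to make them rational. The initial scores still increase and lie in $[1/4,1/2]$, and the height is $M\ge1/17$. At the end, $M^*\le\sqrt n\,\epsilon/2$. By Lemmas 4.1 and 3.2, the number of steps is at least

$$\gamma\,n^3\log\frac{1}{34\sqrt n\,\epsilon}.$$

For $\epsilon\le1/n$ we have $1/(\sqrt n\,\epsilon)\ge(n/\epsilon)^{1/4}$, and the theorem follows. □

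## 5 Steps That May Cross

We return to matrices, and now allow any set $T$ and any factor $t$. We only ask that the error stay at most $1/2$. On the matrices below, this covers every method that rejects steps which increase the error. The difficulty is created by giving each pair of neighboring columns its own scale, so that one factor cannot serve many pairs at once.

Consider a row-normalized scaling of the steep matrix with entries $2^{r2^j}$. For $1\le i<n$, there is a real number $\beta_i$ with

$$\log\frac{a_{r,i+1}}{a_{ri}}=2^i(r-\beta_i)\qquad\text{for all }r. \tag{5.1}$$

Put $b_i=c_1+\dots+c_i$ and $\beta_0=b_0=0$.

LEMMA 5.1. *If all column sums are at least $1/2$, then $|\beta_i-b_i|\le9$ for $1\le i<n$.*

*Proof.* The rows with $F_r(i)\ge1/2$ are the first $k$ rows, for some $k\ge 0$. By the doubling property, both $\sum_{r\le k}(1-F_r(i))$ and $\sum_{r>k}F_r(i)$ are at most 2. Hence $|b_i-k|\le2$.

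Suppose $\beta_i\le k-6$. By (5.1), the rows $r\ge k-3$ have $a_{ri}\le2^{k-6-r}$, so they contribute at most $1/4$ to $c_i$. If the row $r=k-4$ exists, then

$$a_{ri}\ \le\ a_{r,i+1}\ \le\ 1-F_r(i)\ \le\ F_r(i)/16 .$$

This gives $a_{ri}\le F_r(i-1)/15$. By the doubling property, the rows up to $k-4$ contribute at most $2/15$. Thus $c_i<1/2$, a contradiction.

So $\beta_i>k-6$. The same argument for column $i+1$, with rows and columns reversed, gives $\beta_i<k+7$. □

THEOREM 5.1. *Let $0<\rho\le1/4$.*

1. *There is a positive matrix with error $\rho$ on which every sequence of two-block steps that keeps the error at most $1/2$, and ends with error at most $\rho/2$, has length at least $\rho n^2/640-O(n)$. The ratios between its entries are doubly exponential in $n$.*
2. *Every strictly scalable matrix with error $\rho$ can be made exactly doubly stochastic by at most $(n-1)\lceil2\rho n\rceil$ two-block steps that keep the error at most $1/2$.*

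*Proof.* For the first part, scale the matrix with entries $2^{r2^j}$ such that the first $\lfloor n/2\rfloor$ column sums are $1-\rho$, the last $\lfloor n/2\rfloor$ are $1+\rho$, and a remaining one is 1. Then $i-b_i=\rho\min(i,n-i)$. At the end, $|i-b_i|$ is at most half of this. By Lemma 5.1, the numbers $\beta_i$ must move by a total of at least

$$\frac\rho2\left\lfloor\frac{n^2}4\right\rfloor-18n .$$

A step changes $\beta_i$ by $\pm2^{-i}\log t$ if exactly one of $i$ and $i+1$ is in $T$. Otherwise it leaves $\beta_i$ unchanged. Let $i$ be the first index at which there is a change. By Lemma 5.1 and $c_i\le3/2$, we have $|\beta_i-\beta_{i-1}|\le20$ both before and after the step. So $\beta_i$ changes by at most 40. The changes at later indices decrease geometrically, and all changes together are at most 80. This proves the first part.

For the second part, let $\hat A$ be the doubly stochastic scaling of $A$. Every convex combination of $A$ and $\hat A$ has the zero pattern of $A$. Therefore every point of the segment from $c$ to the all-ones vector is the vector of column sums of a row-normalized scaling of $A$. Cut this segment into $\lceil2\rho n\rceil$ equal pieces. Each has $\ell_1$-length at most $1/2$.

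Consider one piece, from $v$ to $w$. Let $y$ be the column factors that lead from the first of the two matrices to the second, normalized to $\min_jy_j=1$. Let $\mu$ run through the distinct values of $y$ in increasing order, and use the factors $\min(y_j,\mu)$. This takes at most $n-1$ two-block steps.

If $y_j\ge\mu$, then column $j$ has received the largest factor, so its sum is at least $v_j$. If $y_j<\mu$, then column j has its final factor and no other column exceeds its final factor, so its sum is at least $w_j$. Thus every column sum is at least $\min(v_j,w_j)$. These minima add up to $n-\|v-w\|_1/2\ge n-1/4$. Hence no column sum exceeds its minimum by more than $1/4$, and the error stays at most $\rho+1/4\le1/2$. □

REMARK 5.1. *The sequence in the second part is built from exact scalings, so it is not an algorithm. It shows that the lower bound of the first part has the right order for constant $\rho$. If the error is not restricted, one piece suffices, and $n-1$ steps reach the solution.*

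## 6 Conclusion

The linear lower bound of [7] can be raised to order $n^3\log(1/\epsilon)$ for all non-crossing methods, and to order $n^4\log(1/\epsilon)$ for the entrywise rule. Neither can be raised further. In particular, the exponent 3 of Dadush and Ramachandran cannot be lowered by a better analysis, by a different choice of gap, or by longer non-crossing steps. In exact arithmetic, this holds for frames as well as for matrices.

A two-block method with fewer iterations must therefore use steps that are not non-crossing. If it keeps the error at most $1/2$ and has to handle entries of arbitrary size, it still needs $\Omega(n^2)$ steps. We have not shown this quadratic bound for entries of polynomial bit length, and we have not analyzed the effect of rounding between the steps.
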